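\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Mb}{\mathbf}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\title{Sharp dimension-free bounds on the sensitivity of risk measures\\ for max-stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the risk of a portfolio driven by a max-stable random field can change when the spatial dependence changes. Risk is measured by the loading, that is, the excess of a law-invariant coherent risk measure over the mean. For the Brown--Resnick field, we show that a uniform error $\varepsilon$ on the semivariogram multiplies the loading by a factor between $e^{-K\varepsilon/2}$ and $e^{K\varepsilon/2}$. The constant $K$ is explicit and optimal. It depends on the damage function only, and not on the number of sites, the exposures, the semivariogram or the confidence level. For discontinuous damage functions with a deductible, the relative error is $O(\sqrt{\varepsilon})$. Both bounds come from a comparison theorem in the directionally convex order. For arbitrary max-stable fields, we prove that such a comparison is equivalent to the corresponding one for a single storm, find the optimal relation between the two constants, and apply it to the Schlather and extremal $t$ fields. Finally, we show that pairwise estimation of a bounded semivariogram from $n$ observations at $M$ sites gives all loadings at once with relative error of order $\sqrt{(\log M)/n}$.
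\end{abstract}

\section{Introduction}

Max-stable random fields \citep{dehaan} are standard models for pointwise maxima of wind speed or rainfall, and hence for the insured losses these cause. Their dependence parameters are estimated from short records, usually through pairs of sites. The fitted model is then applied to portfolios with thousands of sites, at confidence levels far beyond the range of the data. It is therefore important to know how much an error in the dependence structure can be amplified along the way.

\citet{kochrobert} initiated sensitivity analysis for such models. They justified two Monte Carlo estimators of the derivative of an expected performance with respect to the dependence parameters: the likelihood ratio method (LRM) for the Brown--Resnick field and infinitesimal perturbation analysis (IPA) for the Smith field. For the correlation between wind losses at two sites, they found relative sensitivities (derivative divided by value) exceeding $150\%$. These estimators give the derivative for one portfolio, one performance and one parameter value. They leave open how large a relative sensitivity can be, and whether it grows with the number of sites or with the confidence level. This paper answers that question for coherent risk measures.

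Earlier comparison results are qualitative, asymptotic or dependent on the dimension. \citet{corradini} proved that orthant orders between max-stable laws are equivalent to the same orders between exponent measures. They also proved that Brown--Resnick vectors decrease in the supermodular order as the semivariogram increases, which gives the sign of many sensitivities but not their size. \citet{koch2022} studied the correlation of losses at two sites. \citet{koch2017,koch2019} treated spatial risk measures as the region grows, and \citet{mainik} ordered portfolio losses as the level tends to one. The closest quantitative result is due to \citet[Corollary 3.3]{molchanov}. They bound the change in the extremal coefficient of $M$ Brown--Resnick sites by the sum of the changes in the pairwise coefficients, and show that the best factor in front of the largest pairwise error is $\binom{M}{2}$. For general dependence structures, closeness in the usual probability distances does not control the far tail of an aggregate loss \citep{devecchi}.

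Our main contribution shows that no such amplification occurs for Brown--Resnick portfolios. Let $L$ and $\tilde L$ be the total losses under semivariograms $\gamma$ and $\tilde\gamma$, and let $\mathrm{ES}_\alpha$ be the expected shortfall at level $\alpha$. We prove that
\begin{equation}\label{Eq_Intro}
\left|\log\frac{\mathrm{ES}_\alpha(\tilde L)-\E\tilde L}{\mathrm{ES}_\alpha(L)-\E L}\right|\le\frac K2\,\|\gamma-\tilde\gamma\|_\infty
\end{equation}
for all portfolios and all $\alpha\in(0,1)$, and likewise for every law-invariant coherent risk measure. The constant $K$ is computed from the damage function alone and cannot be improved. Inequality \eqref{Eq_Intro} comes from an optimal comparison theorem for the whole vector of losses, which also covers discontinuous damage functions and errors in the margins. In the sense of that theorem, the distance between two models is equivalent to $\|\gamma-\tilde\gamma\|_\infty$, with constants free of the dimension.

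Our second contribution concerns all max-stable fields. We show that a bound of this type holds if and only if it holds for the loss caused by one storm, and we determine the optimal passage from one constant to the other. This gives explicit bounds for the Schlather and extremal $t$ fields, and for families whose storms have a bounded score or a bounded logarithmic derivative.

Section \ref{Sec_Main} states the comparison theorems, Section \ref{Sec_Risk} applies them to risk assessment, and Section \ref{Sec_Disc} concludes. The proofs are gathered in the appendix. Inequalities between vectors and monotonicity are meant componentwise. We write $x_+=\max(x,0)$, $G(y)=\exp(-1/y)$ for the standard Fr\'echet distribution function, and $\Phi$ for the standard Gaussian one.

\section{Bounds on relative sensitivities}\label{Sec_Main}

\subsection{Max-stable random fields and associated costs}

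A max-stable field with margins $G$ is called simple, and has a representation
\[
Y=\bigvee_{k\ge1}U_kZ_k .
\]
Here the $U_k$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\mathrm{d}u$, and the $Z_k$ are independent copies of a non-negative field $Z$ with unit mean, called a generator. We refer to the $\varphi_k=U_kZ_k$ as storms. Fix sites $\Mb x_1,\dots,\Mb x_M$ and write $Y_j=Y(\Mb x_j)$. The storms, restricted to these sites, form a Poisson process on $[0,\infty)^M\setminus\{\Mb 0\}$. Its intensity $\mu$ is the exponent measure, and $\mu(\varphi_j>v)=1/v$. Objects attached to a second field carry a tilde.

A \emph{damage function} is a function
\[
D(y)=\int\I\{y>v\}\dd D(v),\qquad y\ge0,
\]
where $\mathrm{d}D$ is a finite measure on $(0,\infty)$. Thus $D$ is non-decreasing, may have jumps, and is bounded, as a cost is by the insured value. The transformation to the actual margins is absorbed in $D$. The \emph{claim probability} of $D$ is $\Pb(D(Y_1)>0)$. Given damage functions $D_1,\dots,D_M$, the vector of costs is $\Mb C=\Mb D(\Mb Y)=(D_j(Y_j))_{j\le M}$. Similarly, $\tilde{\Mb C}=\Mb D(\tilde{\Mb Y})$.

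A continuous function $H:\R^M\to\R$ is \emph{directionally convex} if $H(\Mb c+\Mb u)-H(\Mb c)$ is non-decreasing in $\Mb c$ for every $\Mb u\ge\Mb 0$. Equivalently, $H$ is supermodular and convex in each coordinate. For smooth $H$, this means that all second partial derivatives are non-negative \citep[Chapter 3]{mullerstoyan}. For bounded random vectors we write
\[
\Mb S\preceq\Mb T\quad\text{if}\quad\E H(\Mb S-\E\Mb S)\le\E H(\Mb T-\E\Mb T)\ \text{ for all directionally convex }H .
\]
By mollification, smooth $H$ suffice. For $M=1$, this is the convex order between the centred variables.

We look for relations $a\Mb C\preceq\tilde{\Mb C}$ with $a$ close to one. A convex function of a sum with non-negative weights is directionally convex. Such a relation therefore says that every portfolio fluctuates at least $a$ times as much under the second model as under the first.

\subsection{The Brown--Resnick random field}

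\subsubsection{The comparison theorem}

The Brown--Resnick field \citep{brown,kabluchko} has generator $Z=\exp(W-\mathrm{Var}(W)/2)$, where $W$ is a centred Gaussian field. Its law depends only on the semivariogram $\gamma(\Mb x,\Mb x')=\mathrm{Var}(W(\Mb x)-W(\Mb x'))/2$, and we put $\gamma_{ij}=\gamma(\Mb x_i,\Mb x_j)$. We assume neither stationarity nor non-degeneracy, so the field of \citet{smith} is included.

Let $(V_0,V_s)$ be a Brown--Resnick pair whose semivariogram takes the value $s\ge0$. For a damage function $D$, define
\[
J_D(y,s)=\Cov\big(\I\{V_0>y\},D(V_s)\big),\qquad y>0 .
\]
This bivariate quantity is explicit (Appendix \ref{Sec_Formulas}). It governs the comparison in every dimension.

\begin{Th}\label{Th_BR}
Let $\Mb Y$ and $\tilde{\Mb Y}$ be Brown--Resnick vectors, and let $s_1,\dots,s_M\ge0$ satisfy
\begin{equation}\label{Eq_Vario}
\tilde\gamma_{ij}\le\gamma_{ij}+s_i+s_j,\qquad i\ne j .
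\end{equation}
Let $D_j$ and $\tilde D_j$ be damage functions such that
\begin{equation}\label{Eq_Cond}
J_{D_j}(y,0)\le J_{\tilde D_j}(y,s_j),\qquad y>0,\quad j=1,\dots,M .
\end{equation}
Then $\Mb D(\Mb Y)\preceq\tilde{\Mb D}(\tilde{\Mb Y})$.

Conversely, if a triple $(D_1,\tilde D_1,s_1)$ violates \eqref{Eq_Cond}, there is an example with two sites in which \eqref{Eq_Vario} holds, the second site satisfies \eqref{Eq_Cond}, and the conclusion fails.
\end{Th}

Allowing $\tilde D_j\ne D_j$ covers simultaneous errors in the marginal and dependence parameters. When only the dependence changes, define, for $D\ne0$,
\[
a_D(s)=\inf_{y>0}\frac{J_D(y,s)}{J_D(y,0)} .
\]
Under \eqref{Eq_Vario}, Theorem \ref{Th_BR} gives $(a_jC_j)_{j\le M}\preceq\tilde{\Mb C}$ whenever $0\le a_j\le a_{D_j}(s_j)$, and no larger factor is valid in general. The case where all $s_j$ vanish and $\tilde D_j=D_j$ is contained in the ordering of \citet{corradini}, which we use in the proof. For changes of the margins alone, see also \citet{mullerscarsini}, who assume a conditionally increasing copula.

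\subsubsection{The size of the optimal constant}

Let $K_D\in(0,\infty]$ be the smallest constant such that
\begin{equation}\label{Eq_K}
\mathrm{d}D(y)\le K_D\,\big\{\E D(V_0)-\E[D(V_0)\mid V_0\le y]\big\}\dd y .
\end{equation}
The term in braces equals $J_D(y,0)/G(y)$. It is positive and continuous, tends to $\E D(V_0)$ as $y\to0$, and is equivalent to $(D(\infty)-\E D(V_0))/y$ as $y\to\infty$. Hence $K_D$ is finite if and only if $D$ is absolutely continuous and $(1+y)D'(y)$ is essentially bounded.

Let $\chi(s)=2-2\Phi(\sqrt{s/2})$ be the tail dependence coefficient of $(V_0,V_s)$. For $b\in(0,1]$ and $p\in(0,1)$, put
\[
a(b,p)=\frac{(1-p)^{1-b}-(1-p)}{p},\qquad\omega(p)=\frac{-\log(1-p)}{p}.
\]
We show in Lemma \ref{Lem_a} that $b^{\omega(p)}\le a(b,p)\le b$. For instance, $\omega(0.1)<1.06$ and $\omega(0.5)<1.39$.

\begin{Th}\label{Th_Size}
Let $D\ne0$ be a damage function.

(i) We have $a_D(s)\ge e^{-K_Ds}$ for all $s>0$, and $(1-a_D(s))/s\to K_D$ as $s\to0$.

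(ii) If the claim probability of $D$ is at most $p<1$, then $a_D(s)\ge a(\chi(s),p)$. Equality holds if $D$ is an indicator function with claim probability $p$.
\end{Th}

Part (ii) needs no regularity. It applies to the excursion area, which is the loss studied by \citet{koch2017}, and gives $1-a_D(s)=O(\sqrt s)$.

The next theorem shows that the uniform norm is the right measure of error for a semivariogram. Define
\[
\delta(\gamma,\tilde\gamma)=\inf\big\{t\ge0:\ e^{-t}\Mb C\preceq\tilde{\Mb C}\ \text{ and }\ e^{-t}\tilde{\Mb C}\preceq\Mb C\big\}.
\]

\begin{Th}\label{Th_Metric}
Assume that all sites have the same damage function $D\ne0$ and that $K_D<\infty$.

(i) There is $k_D>0$, depending on $D$ only, such that, for all $M$, $\gamma$ and $\tilde\gamma$,
\[
\frac{k_D}{2}\max_{i,j}|\gamma_{ij}-\tilde\gamma_{ij}|\le\delta(\gamma,\tilde\gamma)\le\frac{K_D}{2}\max_{i,j}|\gamma_{ij}-\tilde\gamma_{ij}| .
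\]

(ii) The constant $K_D$ cannot be reduced, even if $\Mb C$ and $\tilde{\Mb C}$ are replaced by the sums of their components in the definition of $\delta$.
\end{Th}

\subsection{Arbitrary max-stable random fields}

\subsubsection{General methodology}

Let $\mathcal H_0$ be the set of smooth directionally convex functions with $H(\Mb 0)=0$ and $\nabla H(\Mb 0)=\Mb 0$. These functions and their first derivatives are non-negative on $[0,\infty)^M$. We say that $\tilde\mu$ \emph{dominates $\mu$ with constant} $b\in(0,1]$ if
\begin{equation}\label{Eq_Storm}
\int H(b\,\Mb D(\varphi))\,\mu(\mathrm{d}\varphi)\le\int H(\Mb D(\varphi))\,\tilde\mu(\mathrm{d}\varphi)
\end{equation}
for all $H\in\mathcal H_0$ and all damage functions vanishing near zero. Both integrals are finite. The condition concerns the cost of a single storm and contains no maximum over storms.

\begin{Th}\label{Th_General}
Let $\Mb Y$ and $\tilde{\Mb Y}$ be simple max-stable vectors and $b\in(0,1]$. The following are equivalent.

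(i) The measure $\tilde\mu$ dominates $\mu$ with constant $b$.

(ii) For all $p\in(0,1)$ and all damage functions with claim probabilities at most $p$,
\[
a(b,p)\,\Mb C\preceq\tilde{\Mb C}.
\]
Moreover, for each $b$ and $p$, $a(b,p)$ is the largest constant for which (i) implies this relation in all dimensions.
\end{Th}

The interest lies in the case $b<1$, where the two laws need not be ordered. Interpolation between intensity measures is a classical way to compare infinitely divisible laws \citep{houdre,bauerle}. To obtain a factor $a<1$, we interpolate instead between the storms of $\tilde{\Mb Y}$ and weakened storms of $\Mb Y$, each of which destroys only a fraction $b$ of the value it reaches. A deterministic term keeps the means fixed.

A simple sufficient condition is the following.

\begin{Prop}\label{Prop_Gen}
If the two fields have generators, defined on one probability space, such that $\tilde Z\ge bZ$, then $\tilde\mu$ dominates $\mu$ with constant $b$.
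\end{Prop}

Suppose that $|\partial\log Z_\theta(\Mb x)/\partial\theta|\le S$, a bound on the pathwise derivative used in IPA. Then the proposition applies to any $\theta$ and $\tilde\theta$ with $b=e^{-S|\theta-\tilde\theta|}$. Suppose instead, as in LRM, that the law of the generator has a density $f_\theta$ with respect to a fixed law, and that its score is bounded by $S$. The same conclusion holds, because $Zf_\theta(Z)$ is a generator under the fixed law.

\subsubsection{The case of the extremal $t$ random field}

The extremal $t$ field with $\nu>0$ degrees of freedom \citep{opitz} has generator $Z=c_\nu W_+^\nu$. Here $W$ is a standard Gaussian field with correlations $r_{ij}$, and $c_\nu$ normalizes the mean. The case $\nu=1$ is the field of \citet{schlather}.

\begin{Prop}\label{Prop_t}
Consider two extremal $t$ vectors with the same $\nu$, such that $\tilde r_{ij}\ge(1-s)r_{ij}\ge0$ for all $i\ne j$, where $s\in[0,1)$. If $b=1-3\max(1,\nu)\sqrt s$ is positive, then $\tilde\mu$ dominates $\mu$ with constant $b$.
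\end{Prop}

\section{Application to risk assessment}\label{Sec_Risk}

\subsection{Risk measures based on max-stable fields}

Following \citet{koch2017}, we model the total loss by
\[
L=\int_AD_{\Mb x}(Y(\Mb x))\,\mathcal E(\mathrm{d}\Mb x).
\]
The exposure $\mathcal E$ is any finite measure on $A\subset\R^d$, the field is jointly measurable, and $(\Mb x,y)\mapsto D_{\Mb x}(y)$ is measurable and bounded. Let $\rho$ be a risk measure which is translation equivariant, positively homogeneous and monotone for the convex order. All law-invariant coherent risk measures qualify \citep[Chapter 4]{follmer}. The \emph{loading} is $R=\rho(L)-\E L\ge0$. As $\E L$ does not depend on the spatial dependence, $R$ carries all the sensitivity of $\rho(L)$.

\begin{Cor}\label{Cor_Risk}
We have $aL\preceq\tilde L$, and hence $aR\le\tilde R$, in each of the following cases.

(i) The fields are Brown--Resnick, $\tilde\gamma\le\gamma+\varepsilon$ on $A\times A$ with $\varepsilon\ge0$, all $K_{D_{\Mb x}}$ are at most $K$, and $a=e^{-K\varepsilon/2}$.

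(ii) The fields are as in (i), all claim probabilities are at most $p$, and $a=a(\chi(\varepsilon/2),p)$.

(iii) The fields are simple max-stable, $\tilde\mu$ dominates $\mu$ with constant $b$ on every finite subset of $A$, all claim probabilities are at most $p$, and $a=a(b,p)$.
\end{Cor}

Applying (i) in both directions gives \eqref{Eq_Intro}. For equal means, the convex order is equivalent to the ordering of all expected shortfalls. Theorem \ref{Th_Metric}(ii) therefore shows that the constant in \eqref{Eq_Intro} is optimal. If $\theta\mapsto\gamma_\theta$ is differentiable in the uniform norm and $R>0$, then, wherever the derivative of $R$ exists,
\[
\left|\frac1R\frac{\partial R}{\partial\theta}\right|\le\frac K2\left\|\frac{\partial\gamma_\theta}{\partial\theta}\right\|_\infty .
\]
In the two situations described after Proposition \ref{Prop_Gen}, the corresponding bound is $\omega(p)S$.

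Value-at-risk is not monotone for the convex order, but it is also controlled uniformly in the portfolio. If $aL\preceq\tilde L$ and $a\tilde L\preceq L$, and $m$ is the common mean, then, for $0<\alpha<\alpha'<1$,
\begin{equation}\label{Eq_VaR}
\mathrm{VaR}_\alpha(\tilde L)-m\le a\,\big(\mathrm{VaR}_{\alpha'}(L)-m\big)+\Big(\frac1a-a\Big)\frac{1-\alpha}{\alpha'-\alpha}\,\big(\mathrm{ES}_\alpha(L)-m\big).
\end{equation}

\subsection{A specific model for wind speed}

\citet{kochrobert} use a power of the wind speed as damage function, with a negative shape parameter $\xi$. Once the wind speed is truncated at zero, $D(y)$ is proportional to $(\eta+\tau(y^\xi-1)/\xi)_+^\beta$, with $\beta\ge1$. This function is bounded and vanishes near zero, and $yD'(y)$ is bounded, so $K_D<\infty$. Their semivariogram is $(\|\Mb x-\Mb x'\|/\kappa)^\psi$, with range $\kappa$ and smoothness $\psi$.

The proof of Theorem \ref{Th_Metric} shows that the logarithmic derivative of the correlation of two costs with respect to $\gamma_{12}$ lies in $[-K_D,-k_D]$ at every lag. This accounts for the figures in their case study, where $\kappa=3.05$ and $\psi=0.86$. They report relative sensitivities to $\psi$ of $0.126$, $-0.059$ and $-1.409$ at three lags. At these lags, $\partial\gamma/\partial\psi$ equals $-0.397$, $0.193$ and $4.88$, so the three ratios all lie between $-0.32$ and $-0.28$.

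On a large region, the uniform norm of $\partial\gamma/\partial\psi$ or $\partial\gamma/\partial\kappa$ grows like a power of the diameter. For evenly spread exposure, the sensitivity of the loading does not.

\begin{Cor}\label{Cor_Region}
Let $A$ be compact and star-shaped with diameter $\ell$, let $\mathcal E$ be the Lebesgue measure, and let all sites have the same damage function $D$. For $0<\tilde\kappa\le\kappa$ and $0<\psi<\tilde\psi\le2$,
\begin{gather*}
(\tilde\kappa/\kappa)^d\,R(\kappa,\psi)\le R(\tilde\kappa,\psi)\le R(\kappa,\psi),\\
\max(1,\ell/\kappa)^{-d(\tilde\psi-\psi)/\psi}\,R(\kappa,\psi)\le R(\kappa,\tilde\psi)\le\exp\Big(\frac{K_D(\tilde\psi-\psi)}{2e\psi}\Big)R(\kappa,\psi).
\end{gather*}
\end{Cor}

The first line, and the lower bound in the second, use only the known ordering and association of the field. The bounds hold up to the Smith field $\tilde\psi=2$, where LRM is unavailable.

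\subsection{Estimation from pairs}

Suppose that we observe $n$ independent copies of a simple Brown--Resnick vector at $M$ sites, with all $\gamma_{ij}\le\Gamma$. No parametric form is assumed. The variable $G(\max(Y_i,Y_j))$ has mean $q(\gamma_{ij})$, where $q=(2-\chi)/(3-\chi)$. Let $\hat q_{ij}$ be its sample mean. Let $\hat\gamma$ minimize $\max_{i<j}|q(\hat\gamma_{ij})-\hat q_{ij}|$ over the semivariogram matrices with entries at most $\Gamma$, and let $\hat R$ be the loading under $\hat\gamma$.

\begin{Cor}\label{Cor_Stat}
For $\epsilon\in(0,1)$, put $t_n=9\sqrt{2\pi\Gamma}\,e^{\Gamma/4}\sqrt{\log(M^2/\epsilon)/n}$. With probability at least $1-\epsilon$,
\[
e^{-Kt_n}R\le\hat R\le e^{Kt_n}R
\]
simultaneously for all exposures on the $M$ sites, all damage functions with $K_{D_j}\le K$, and all risk measures $\rho$ as above.
\end{Cor}

Thus, for fixed $\Gamma$ and known margins, $n\gg\log M$ observations suffice at all confidence levels, and the full likelihood is not needed.

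\section{Discussion}\label{Sec_Disc}

We have shown that errors in a Brown--Resnick semivariogram are amplified neither by aggregation over many sites nor by extrapolation to high levels, as long as risk is measured coherently. The worst-case relative sensitivity is an explicit function of the damage function. For general max-stable fields, the same question reduces to one about a single storm, with an optimal loss in the constant. These bounds complement LRM and IPA, which give the actual sensitivity of a given portfolio. They also turn confidence sets for the dependence into confidence sets for the risk, without the linearization of the delta method.

Several questions remain open. Inequality \eqref{Eq_VaR} is weaker than a Lipschitz bound, and we do not know whether value-at-risk satisfies a dimension-free one for smooth damage functions. We do not claim that the constants in Proposition \ref{Prop_t} and Corollaries \ref{Cor_Region} and \ref{Cor_Stat} are optimal. For the extremal $t$ field, negative correlations and changes of $\nu$ are not covered.

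\appendix

\section{Proofs of the main results}

\subsection{Two lemmas}

The first lemma is a standard interpolation argument. Given maps $\Mb S$ and $\Mb T$ with values in $\R^M$, call $F$ \emph{increasing} if $F=f(\Mb S,\Mb T)$ with $f$ continuous and non-decreasing.

\begin{Lem}\label{Lem_Cov}
Let $\Mb S$ and $\Mb T$ be bounded and measurable on a $\sigma$-finite measure space.

(i) If the measure is a probability and $\Cov(F,S_j)\le\Cov(F,T_j)$ for all $j$ and all increasing $F$, then $\Mb S\preceq\Mb T$.

(ii) If $\Mb S$ and $\Mb T$ are non-negative and integrable, and $\int FS_j\le\int FT_j$ for all $j$ and all increasing $F\ge0$, then $\int H(\Mb S)\le\int H(\Mb T)$ for all $H\in\mathcal H_0$.
\end{Lem}

\begin{proof}
For smooth directionally convex $H$,
\[
H(\Mb T)-H(\Mb S)=\sum_j\int_0^1\partial_jH\big((1-t)\Mb S+t\Mb T\big)\,(T_j-S_j)\dd t,
\]
and $\partial_jH$ is non-decreasing. For (i), apply this identity to the centred vectors and take expectations. For (ii), integrate it and use that $\partial_jH\ge0$ on $[0,\infty)^M$.
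\end{proof}

\begin{Lem}\label{Lem_a}
Let $z=-\log(1-p)$ and $a_w(b)=(e^{bw}-1)/(e^w-1)$ for $w>0$. Then $a(b,p)=a_z(b)$, and $a_w(b)$ is non-increasing in $w$ with limit $b$ at zero. Moreover, $a(b,p)\ge b^{\omega(p)}$.
\end{Lem}

\begin{proof}
The identity and the limit are immediate. The function $h(x)=x/(1-e^{-x})$ is increasing. Hence $w\,\partial_w\log a_w(b)=h(bw)-h(w)\le0$ and $b\,\partial_b\log a_z(b)=h(bz)\le h(z)=\omega(p)$. Integrating the last inequality from $b$ to $1$ gives the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{Th_BR}}

We use the following result of \citet[Section 4]{corradini}. If two Brown--Resnick vectors satisfy $\tilde\gamma\le\hat\gamma$ entrywise, then $\E f(\hat{\Mb Y})\le\E f(\tilde{\Mb Y})$ for every bounded measurable supermodular $f$.

\emph{Step 1: adding independent noise.} Let $\Pi=\{\varphi_k\}$ be the storms of $\Mb Y$. Let the $N_{kj}$ be independent standard Gaussian variables, independent of $\Pi$, and set
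\begin{equation}\label{Eq_Noise}
\hat Y_j=\bigvee_k\varphi_{kj}\exp\big(\sqrt{2s_j}\,N_{kj}-s_j\big).
\end{equation}
Then $\hat{\Mb Y}$ is a Brown--Resnick vector with $\hat\gamma_{ij}=\gamma_{ij}+s_i+s_j$ for $i\ne j$, and $(Y_j,\hat Y_j)$ is distributed as $(V_0,V_{s_j})$. If $H$ is directionally convex, then $H\circ\tilde{\Mb D}$ is bounded and supermodular. Hence \eqref{Eq_Vario} gives $\tilde{\Mb D}(\hat{\Mb Y})\preceq\tilde{\Mb D}(\tilde{\Mb Y})$.

Let $\Mb T=\E[\tilde{\Mb D}(\hat{\Mb Y})\mid\Pi]$. The $\hat Y_j$ are independent given $\Pi$, so Jensen's inequality, applied in each coordinate in turn, gives $\Mb T\preceq\tilde{\Mb D}(\hat{\Mb Y})$. It remains to show that $\Mb S=\Mb D(\Mb Y)$ satisfies $\Mb S\preceq\Mb T$. All components of $\Mb S$ and $\Mb T$ are symmetric non-decreasing functions of the storms. So is every increasing $F$.

\emph{Step 2: reduction to one site.} Fix $j$ and an increasing $F$. The map $(u,Z)\mapsto(uZ(\Mb x_j),Z/Z(\Mb x_j))$ sends $u^{-2}\mathrm{d}u\otimes\Pb$ to $y^{-2}\mathrm{d}y\otimes P_j$, where $P_j(\cdot)=\E[Z(\Mb x_j)\I\{Z/Z(\Mb x_j)\in\cdot\}]$ \citep[see][]{dombry}. Ranking the storms by their value at site $j$, we may therefore write
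\[
\varphi_k=\Theta_k/(E_1+\dots+E_k).
\]
The $E_k$ are standard exponential, the $\Theta_k$ have law $P_j$, and all these variables are independent. We have $\Theta_{kj}=1$ and $Y_j=1/E_1$.

Both $\bar F=\E[F\mid E_1,E_2,\dots]$ and $T_j$ are bounded non-increasing functions of $(E_k)_{k\ge1}$. Two such functions of independent variables are non-negatively correlated \citep{harris}. Applied to $(E_k)_{k\ge2}$, this gives $\Cov(\bar F,T_j\mid E_1)\ge0$. Moreover, $\E[F\mid E_1]=h(Y_j)$ for a bounded non-decreasing function $h$. Consequently,
\[
\Cov(F,T_j)=\Cov(\bar F,T_j)\ge\Cov(h(Y_j),T_j)=\Cov\big(h(Y_j),\tilde D_j(\hat Y_j)\big)=\int J_{\tilde D_j}(y,s_j)\dd h(y).
\]
On the other hand,
\[
\Cov(F,S_j)=\Cov\big(h(Y_j),D_j(Y_j)\big)=\int J_{D_j}(y,0)\dd h(y).
\]
Condition \eqref{Eq_Cond} and Lemma \ref{Lem_Cov}(i) now give $\Mb S\preceq\Mb T$.

\emph{Step 3: the converse.} Suppose that $J_{D_1}(y,0)>J_{\tilde D_1}(y,s_1)$ for some $y$. Take $\gamma_{12}=0$, $\tilde\gamma_{12}=s_1$, $s_2=0$ and $D_2=\tilde D_2=\I\{\cdot>y\}$. The conclusion fails for the directionally convex function $H(\Mb c)=c_1c_2$. \qed

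\subsection{Proof of Theorem \ref{Th_Size}}

We write $J=J_D$ and use the notation and formulas of Appendix \ref{Sec_Formulas}.

(i) Assume first that $K_D<\infty$. Fix $y,s>0$ and let $P(v)=\Pb(V_0>y\mid V_s=v)$. Both factors in \eqref{Eq_B3} are non-increasing in $v$. Keeping only the derivative of the second one, we get
\[
P'(v)\ge\frac{F_s(y,v)}{G(v)}\,k_s(y,v).
\]
By \eqref{Eq_K}, $G(v)\dd D(v)\le K_DJ(v,0)\dd v$. Hence \eqref{Eq_B1} and \eqref{Eq_B2} give
\begin{equation}\label{Eq_Gronwall}
-\partial_sJ(y,s)=\int F_s(y,v)k_s(y,v)\dd D(v)\le K_D\int P'(v)J(v,0)\dd v=K_DJ(y,s).
\end{equation}
The last equality holds because the integral and $J(y,s)$ both equal $\Cov(P(V_s),D(V_s))$. As $J(y,\cdot)$ is continuous at zero, $J(y,s)\ge e^{-K_Ds}J(y,0)$. This proves the inequality, which is trivial if $K_D=\infty$. It also gives $\limsup_{s\to0}(1-a_D(s))/s\le K_D$.

Now let $D$ be arbitrary, and suppose that $1-a_D(s)\le K's$ along a sequence tending to zero, with $K'<\infty$. Along that sequence, $(J(y,0)-J(y,s))/s\le K'J(y,0)$ for all $y$. Integrate against a continuous $f\ge0$ with compact support in $(0,\infty)$. By \eqref{Eq_B4},
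\[
\int fG\dd D\le K'\int f(y)J(y,0)\dd y .
\]
Thus $K_D\le K'$, which proves the limit.

(ii) Let $z=-\log(1-p)$. The measure $\mathrm{d}D$ is carried by $[1/z,\infty)$. For $v\ge1/z$, put $w=\min(1/y,1/v)\le z$. Then $\E\min(e^{\zeta}/y,1/v)\ge w\,\E\min(e^\zeta,1)=w\chi(s)$, with equality if $s=0$ or $y=v$. The ratio of the integrands of \eqref{Eq_B1} at $s$ and at $0$ is thus at least $a_w(\chi(s))$, which is at least $a(\chi(s),p)$ by Lemma \ref{Lem_a}. Both inequalities are equalities when $y=v=1/z$. \qed

\subsection{Proof of Theorem \ref{Th_Metric}}

(i) The upper bound follows from Theorems \ref{Th_BR} and \ref{Th_Size}(i), with every $s_j$ equal to half of $\max_{i,l}|\gamma_{il}-\tilde\gamma_{il}|$.

For the lower bound, let $c(s)=\Cov(D(V_0),D(V_s))=\int J(y,s)\dd D(y)$. By \eqref{Eq_B1}, $c$ is positive and tends to zero at infinity. By \eqref{Eq_B2} and \eqref{Eq_Gronwall},
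\[
0<-c'(s)=\iint F_s(y,v)k_s(y,v)\dd D(y)\dd D(v)\le K_D\,c(s).
\]
We have $G(y)G(v)\le F_s(y,v)\le\sqrt{G(y)G(v)}$, and $G(y)/y$ is bounded. Hence, for $s\ge1$, $-c'(s)$ lies between two positive multiples of $s^{-1/2}e^{-s/4}$. By integration, $c(s)$ is at most a multiple of the same function. On $(0,1]$, $c$ is bounded and $-c'$ is continuous and positive. Since $D'$ is bounded, \eqref{Eq_B4} shows that $-c'(s)$ tends to $c_0=\int D'G\dd D\in(0,\infty)$ as $s\to0$. Therefore $k_D=\inf_{s>0}(-c'(s)/c(s))$ is positive.

If $t$ is admissible in the definition of $\delta$, testing with $H(\Mb c)=c_ic_j$ gives
\[
2t\ge|\log c(\gamma_{ij})-\log c(\tilde\gamma_{ij})|\ge k_D|\gamma_{ij}-\tilde\gamma_{ij}| .
\]

(ii) Suppose that the upper bound holds for the sums with a constant smaller than some $K'$. We show that $K'\ge K_D$. Take $\gamma=0$, so that all $Y_j$ equal one variable $V_0$. Take $\tilde{\Mb Y}=\hat{\Mb Y}$ from \eqref{Eq_Noise} with all $s_j=s>0$, so that $\tilde\gamma_{ij}=2s$ for $i\ne j$. Let $L=D(V_0)$, $\tilde L=M^{-1}\sum_jD(\hat Y_j)$ and $m=\E L$. By assumption, for every smooth convex $g$,
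\begin{equation}\label{Eq_Assume}
\E g\big(m+e^{-K's}(L-m)\big)\le\E g(\tilde L).
\end{equation}
Fix $M$ and let $s\to0$. The left-hand side equals
\[
\E g(L)-K's\,\Cov(g'(L),L)+o(s)=\E g(L)-K's\int g''(D(y))J(y,0)\dd D(y)+o(s).
\]
For the right-hand side, \eqref{Eq_B4} with $f=g''(D)D'$ gives
\[
\E[g'(L)(\tilde L-L)]=\int f(y)\{J(y,s)-J(y,0)\}\dd y=-s\int g''(D)D'G\dd D+o(s).
\]
Furthermore,
\[
\E(\tilde L-L)^2=\frac2M\{c(0)-c(s)\}+\Big(1-\frac1M\Big)\{c(2s)-2c(s)+c(0)\}=\frac{2c_0s}{M}+o(s).
\]
Use Taylor's formula for $g(\tilde L)$ in \eqref{Eq_Assume}, divide by $s$, and let $s\to0$ and then $M\to\infty$. We obtain
\[
\int g''(D(y))\,\{K'J(y,0)-D'(y)G(y)\}\dd D(y)\ge0 .
\]
Let $g''$ tend boundedly to the indicator of $(D(y_1),D(y_2))$. As $D$ is continuous, the preimage of this interval differs from $(y_1,y_2)$ by a $\mathrm{d}D$-null set. The term in braces thus has a non-negative integral over every interval. It is therefore non-negative almost everywhere on $\{D'>0\}$, and trivially so on $\{D'=0\}$. Hence $K'\ge K_D$. \qed

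\subsection{Proof of Theorem \ref{Th_General}}

\emph{(i) implies (ii).} Let $z=-\log(1-p)$, so that all $\mathrm{d}D_j$ are carried by $[1/z,\infty)$. Only storms in $\mathcal S=\{\max_j\varphi_j>1/z\}$ cause damage. We restrict $\mu$ and $\tilde\mu$ to $\mathcal S$, where they are finite.

\emph{Step 1: weakened storms.} For $t\in[0,1]$, let $\Pi_t$ and $\tilde\Pi_t$ be independent Poisson processes with intensities $(1-t)\mu$ and $t\tilde\mu$. Let $N_j(v)$ and $\tilde N_j(v)$ count their points with $\varphi_j>v$. With the convention $0^0=1$, define
\[
B_j(v)=\I\{\tilde N_j(v)=0\}\,(1-b)^{N_j(v)}\,e^{-(1-t)(1-b)/v},\qquad Q_j^t=\int\{1-B_j(v)\}\dd D_j(v).
\]
Then $\Mb Q^1$ is distributed as $\tilde{\Mb C}$. Introduce the random damage functions
\[
\Delta_j(y)=\int\I\{y>v\}B_j(v)\dd D_j(v),
\]
and note that
\[
I_j:=\int\frac{B_j(v)}{v}\dd D_j(v)=\int\Delta_j(\varphi_j)\,\mu(\mathrm{d}\varphi)=\int\Delta_j(\varphi_j)\,\tilde\mu(\mathrm{d}\varphi).
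\]
Adding a point $\varphi$ to $\tilde\Pi_t$ increases $\Mb Q^t$ by $\boldsymbol\Delta(\varphi)$. Adding it to $\Pi_t$ increases $\Mb Q^t$ by $b\boldsymbol\Delta(\varphi)$. For fixed point configurations, $\partial_tQ_j^t=-(1-b)I_j$.

We use the following formula \citep[Chapter 19]{last}. If $\Pi$ is a Poisson process with finite intensity $t\lambda$ and $f$ is bounded and measurable, then $\frac{\mathrm{d}}{\mathrm{d}t}\E f(\Pi)=\int\E[f(\Pi+\delta_\varphi)-f(\Pi)]\,\lambda(\mathrm{d}\varphi)$.

Let $H$ be smooth and directionally convex. The random function
\[
H_t(\Mb u)=H(\Mb Q^t+\Mb u)-H(\Mb Q^t)-\nabla H(\Mb Q^t)\cdot\Mb u
\]
belongs to $\mathcal H_0$. The map $t\mapsto\E H(\Mb Q^t)$ is continuous on $[0,1]$, and its derivative has three contributions: from $\tilde\Pi_t$, from $\Pi_t$, and from the explicit dependence on $t$. The term $\E[\nabla H(\Mb Q^t)\cdot\Mb I]$ appears in them with coefficients $1$, $-b$ and $-(1-b)$, and so cancels. What remains is
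\[
\frac{\mathrm{d}}{\mathrm{d}t}\E H(\Mb Q^t)=\E\left[\int H_t(\boldsymbol\Delta(\varphi))\,\tilde\mu(\mathrm{d}\varphi)-\int H_t(b\boldsymbol\Delta(\varphi))\,\mu(\mathrm{d}\varphi)\right].
\]
This is non-negative by \eqref{Eq_Storm}, applied to each realization. It vanishes for linear $H$, so the means are constant. Therefore $\Mb Q^0\preceq\tilde{\Mb C}$.

\emph{Step 2: comparison with the original costs.} Realize $\Mb C$ from $\Pi_0$, and let $a=a(b,p)$. We apply Lemma \ref{Lem_Cov}(i) to $\Mb S=a\Mb C$ and $\Mb T=\Mb Q^0$. An increasing $F$ does not decrease when a point is added to $\Pi_0$. Fix $j$ and $v\ge1/z$, and let $w=1/v$ and $N=N_j(v)$, a Poisson variable with mean $w$. Given $N=n$, the points with $\varphi_j>v$ are $n$ independent draws from a fixed law, independent of the other points. Hence $f(n)=\E[F\mid N=n]$ is non-decreasing. Set
\[
h(n)=1-(1-b)^ne^{-(1-b)w}-a_w(b)\,\I\{n\ge1\}.
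\]
We have $\E h(N)=(1-e^{-w})(1-a_w(b))=1-e^{-(1-b)w}=h(0)$. Thus $h(N)$ has the same conditional mean on $\{N=0\}$ and on $\{N\ge1\}$. As $h$ is non-decreasing on $\{1,2,\dots\}$,
\[
\Cov(F,h(N))=\Pb(N\ge1)\,\Cov\big(f(N),h(N)\mid N\ge1\big)\ge0 .
\]
Since $a_w(b)\ge a$ and $\Cov(F,\I\{N\ge1\})\ge0$, it follows that
\[
\Cov(F,1-B_j(v))\ge a\,\Cov(F,\I\{Y_j>v\}).
\]
Integration with respect to $\mathrm{d}D_j$ gives $\Cov(F,Q_j^0)\ge\Cov(F,aC_j)$. Hence $a\Mb C\preceq\Mb Q^0\preceq\tilde{\Mb C}$.

\medskip
\emph{(ii) implies (i).} Let $H\in\mathcal H_0$, and let the $D_j$ vanish on $[0,1/z]$ for some $z>0$. Apply (ii) to the damage functions $D_j(\cdot/n)$, with $p=1-e^{-z/n}$. The mean costs $\Mb m_n$ are $O(1/n)$, and the constants $a_{z/n}(b)$ tend to $b$. We get
\[
\E H\big(a_{z/n}(b)\Mb D(\Mb Y/n)+(1-a_{z/n}(b))\Mb m_n\big)\le\E H\big(\Mb D(\tilde{\Mb Y}/n)\big).
\]
The storms of $\Mb Y/n$ and $\tilde{\Mb Y}/n$ have intensities $\mu/n$ and $\tilde\mu/n$. On each side, the event that no storm falls in $\mathcal S$ contributes $O(n^{-2})$, because $H$ and $\nabla H$ vanish at $\Mb 0$. The event that at least two storms do has probability $O(n^{-2})$. Multiplying by $n$ and letting $n\to\infty$ gives \eqref{Eq_Storm}.

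\medskip
\emph{Optimality.} Let $\Mb Y$ have generator $Z\equiv1$. Let $\tilde{\Mb Y}$ have two independent families of storms. The first consists of the vectors $U_k(\beta_{k1},\dots,\beta_{kM})$, where the $\beta_{kj}$ are independent Bernoulli variables with mean $b$. The second consists, for each $j$, of storms that hit site $j$ only, with intensity $(1-b)u^{-2}\mathrm{d}u$. Then $\tilde{\Mb Y}$ is simple max-stable. Inequality \eqref{Eq_Storm} follows from Jensen's inequality in each coordinate and from $H\ge0$.

Take $D_j=\I\{\cdot>1/z\}$, where $z=-\log(1-p)$, and let $N$ count the $U_k$ above $1/z$. As $M\to\infty$, the average of the $\tilde C_j$ converges almost surely to
\[
1-(1-b)^Ne^{-(1-b)z}\ge1-e^{-(1-b)z}=p\,(1-a(b,p)).
\]
If $a'>a(b,p)$, then $p+a'(C_1-p)$ takes the smaller value $p(1-a')$ with probability $1-p$. Apply the convex function $x\mapsto(p(1-a(b,p))-x)_+$ to the averages. It shows that $a'\Mb C\preceq\tilde{\Mb C}$ fails for large $M$. \qed

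\subsection{Proofs of Propositions \ref{Prop_Gen} and \ref{Prop_t}}

In both proofs we apply Lemma \ref{Lem_Cov}(ii) with the measure $u^{-2}\mathrm{d}u\otimes\Pb$ and $\Mb S=b\,\Mb D(u\Mb Z)$.

\begin{proof}[Proof of Proposition \ref{Prop_Gen}]
Let $\Mb T=\Mb D(u\tilde{\Mb Z})$. For fixed generators, an increasing $F\ge0$ is a non-decreasing function of $u$. For each $v$, the bound $\tilde Z_j\ge bZ_j$ and a change of variable give
\[
\int F(u)\I\{u\tilde Z_j>v\}\frac{\mathrm{d}u}{u^2}\ge b\int F(u/b)\I\{uZ_j>v\}\frac{\mathrm{d}u}{u^2}\ge b\int F(u)\I\{uZ_j>v\}\frac{\mathrm{d}u}{u^2}.
\]
It remains to integrate with respect to $\mathrm{d}D_j(v)$ and $\Pb$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_t}]
Let $\hat{\Mb W}=\sqrt{1-s}\,\Mb W+\sqrt s\,\Mb N$, where $\Mb N$ is an independent Gaussian vector with independent standard components. Its correlations are $(1-s)r_{ij}\le\tilde r_{ij}$. Gaussian vectors with the same margins increase in the supermodular order with their correlations \citep[Chapter 3]{mullerstoyan}. Together with Jensen's inequality, this gives, for $H\in\mathcal H_0$,
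\[
\int H(\Mb D(\varphi))\,\tilde\mu(\mathrm{d}\varphi)\ge\int\E H(\Mb T)\,u^{-2}\dd u,\qquad T_j=\E\big[D_j(uc_\nu(\hat W_j)_+^\nu)\mid W_j\big].
\]
An increasing $F\ge0$ is non-decreasing in $u$ and in $\Mb W$. Since $r_{ij}\ge0$, Gaussian regression shows that $\bar F=\E[F\mid W_j=w]$ is non-decreasing in $u$ and $w$.

Fix $v$ and change variable to $t=(v/(uc_\nu))^{1/\nu}$. Up to a constant factor, the measure becomes $\lambda=\nu t^{\nu-1}\mathrm{d}t\otimes\mathrm{d}\Phi(w)$. Put $l(t,w)=\Pb(\hat W_j\le t\mid W_j=w)$. It suffices to prove that
\[
\int_{\{t<w\}}\bar F\,l\dd\lambda\le(1-b)\int_{\{t<w\}}\bar F\dd\lambda .
\]
By decomposing $\bar F$ into its level sets, it is enough to show that $\int_Bl\dd\lambda\le(1-b)\lambda(B)$ for $B=\{\bar F>x\}\cap\{t<w\}$. For fixed $t$, the section of $B$ is empty or a half-line contained in $(t,\infty)$. For fixed $w$, it is empty or an interval starting at $0$ and contained in $(0,w)$. We cover $B$ by $B\cap\{t\le1\}$ and $B\cap\{w>1\}$.

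Let $t\le1$. As $l$ is non-increasing in $w$, its average over the section at $t$ is at most $\Pb(\hat W_j\le t<W_j)/\Pb(W_j>t)$. By Plackett's identity, the numerator is the integral, over correlations $r\in(\sqrt{1-s},1)$, of the standard bivariate Gaussian density at $(t,t)$. That density is at most $1/(2\pi\sqrt{1-r^2})$. The average is thus at most
\[
\frac{\arcsin\sqrt s}{2\pi(1-\Phi(1))}\le\frac{\sqrt s}{4(1-\Phi(1))}\le1.6\sqrt s .
\]

Let $w>1$. As $l$ is non-decreasing in $t$, its average over the section at $w$ is at most its average over $(0,w)$, which is
\[
\E\big[1-\min\{1,(\hat W_j)_+/w\}^\nu\mid W_j=w\big]\le\max(1,\nu)\,\E\big[(1-\hat W_j/w)_+\mid W_j=w\big].
\]
The last expectation is at most $s+\sqrt{s/(2\pi)}\le1.4\sqrt s$. Adding the two bounds gives $\int_Bl\dd\lambda\le3\max(1,\nu)\sqrt s\,\lambda(B)$.
\end{proof}

\subsection{Proofs of the results of Section \ref{Sec_Risk}}

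\begin{proof}[Proof of Corollary \ref{Cor_Risk} and of \eqref{Eq_VaR}]
If $\mathcal E$ has finite support, $aL\preceq\tilde L$ follows from Theorems \ref{Th_BR} and \ref{Th_Size} with $s_j=\varepsilon/2$, or from Theorem \ref{Th_General}. In general, normalize $\mathcal E$ and draw $M$ independent sites from it, independently of the fields. Given the sites, the averages of the centred costs satisfy the required inequality for every convex function. These averages are uniformly bounded. By the law of large numbers given the fields, they converge to $L-\E L$ and $\tilde L-\E\tilde L$. Hence $aL\preceq\tilde L$, and $aR=\rho(a(L-\E L))\le\tilde R$.

For \eqref{Eq_VaR}, let $\Lambda(\alpha)=\int_\alpha^1(\mathrm{VaR}_u(L)-m)\dd u=(1-\alpha)(\mathrm{ES}_\alpha(L)-m)$. Then $a\Lambda\le\tilde\Lambda\le\Lambda/a$, so
\[
(\alpha'-\alpha)(\mathrm{VaR}_\alpha(\tilde L)-m)\le\tilde\Lambda(\alpha)-\tilde\Lambda(\alpha')\le a\{\Lambda(\alpha)-\Lambda(\alpha')\}+(1/a-a)\Lambda(\alpha).
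\]
The term in braces is at most $(\alpha'-\alpha)(\mathrm{VaR}_{\alpha'}(L)-m)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor_Region}]
Corollary \ref{Cor_Risk} with $\varepsilon=0$, which needs no condition on $D$ since $a_D(0)=1$, gives $R(\tilde\kappa,\psi)\le R(\kappa,\psi)$. Take the centre of $A$ as origin and put $\lambda=\kappa/\tilde\kappa$, so that $A\subset\lambda A$. Let $S$ and $T$ be the centred losses on $A$ and $\lambda A\setminus A$ under the range $\kappa$. Max-stable vectors are associated \citep{marshall}, and this property passes to $(S,T)$ by the sampling argument above. For smooth convex $g$,
\[
\E g(S+T)\ge\E g(S)+\Cov(g'(S),T)\ge\E g(S).
\]
The field $Y(\lambda\,\cdot)$ has range $\tilde\kappa$, and its centred loss on $A$ is $\lambda^{-d}(S+T)$. This proves the first line.

For the second line, put $r=\|\Mb x-\Mb x'\|/\kappa\le\ell/\kappa$, and now let $\lambda=\max(1,\ell/\kappa)^{(\tilde\psi-\psi)/\psi}$. Then $r^{\tilde\psi}\le(\lambda r)^\psi$, so $R(\kappa,\tilde\psi)\ge R(\kappa/\lambda,\psi)\ge\lambda^{-d}R(\kappa,\psi)$. Finally,
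\[
r^\psi-r^{\tilde\psi}\le(\tilde\psi-\psi)\,r^\psi\log(1/r)\le(\tilde\psi-\psi)/(e\psi),
\]
and Corollary \ref{Cor_Risk}(i) gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor_Stat}]
By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$, all $|\hat q_{ij}-q(\gamma_{ij})|$ are at most $u_n=\sqrt{\log(M^2/\epsilon)/(2n)}$. Then all $|q(\hat\gamma_{ij})-q(\gamma_{ij})|$ are at most $2u_n$. On $(0,\Gamma]$, we have $q'\ge-\chi'/9\ge e^{-\Gamma/4}/(9\sqrt{4\pi\Gamma})$. Hence $\|\hat\gamma-\gamma\|_\infty\le2t_n$, and Corollary \ref{Cor_Risk}(i) applies in both directions.
\end{proof}

\section{Analytical formulas}\label{Sec_Formulas}

Let $\zeta$ be Gaussian with mean $-s$ and variance $2s$. The distribution function of $(V_0,V_s)$ is \citep{husler}
\[
F_s(y,v)=\exp\{-\E\max(e^\zeta/y,1/v)\}.
\]
As $\E e^\zeta=1$, we have
\begin{equation}\label{Eq_B1}
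J_D(y,s)=\int\{F_s(y,v)-G(y)G(v)\}\dd D(v)=\int G(y)G(v)\big\{e^{\E\min(e^\zeta/y,\,1/v)}-1\big\}\dd D(v).
\end{equation}
For $s>0$ and $x=\log(y/v)$,
\[
-\log F_s(y,v)=\frac1v\Phi\Big(\frac{s+x}{\sqrt{2s}}\Big)+\frac1y\Phi\Big(\frac{s-x}{\sqrt{2s}}\Big).
\]
Let $n_s$ be the density of $\zeta$. Differentiation in $s$, which is the usual computation of the Black--Scholes vega \citep[see][]{molchanov}, gives
\begin{equation}\label{Eq_B2}
-\partial_sF_s=F_sk_s,\qquad k_s(y,v)=\frac{n_s(x)}{v}=\frac{1}{\sqrt{4\pi s\,yv}}\exp\Big(-\frac s4-\frac{x^2}{4s}\Big).
\end{equation}
The product $F_sk_s$ is bounded when $s$ stays away from zero, so \eqref{Eq_B1} may be differentiated under the integral. Differentiation of $F_s$ in $v$ gives
\begin{equation}\label{Eq_B3}
\Pb(V_0\le y\mid V_s=v)=\frac{F_s(y,v)}{G(v)}\,\Pb\big(\zeta\le\log(y/v)\big),
\end{equation}
where $F_s(y,v)/G(v)=\exp\{-\E(e^\zeta/y-1/v)_+\}$.

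Finally, let $f$ be bounded and measurable, and assume that $f$ is continuous or that $D$ is absolutely continuous. Then
\begin{equation}\label{Eq_B4}
-\int f(y)\,\partial_sJ_D(y,s)\dd y=\int\E\big[f(ve^\zeta)e^\zeta F_s(ve^\zeta,v)\big]\dd D(v)\ \longrightarrow\ \int fG\dd D\qquad(s\to0).
\end{equation}
Indeed, the expectation is bounded by $\sup|f|$ and tends to $f(v)G(v)$ at every Lebesgue point $v$ of $f$. By integration in $s$, the quantity $s^{-1}\int f(y)\{J_D(y,0)-J_D(y,s)\}\dd y$ has the same limit.

\begin{thebibliography}{99}

\bibitem[B\"auerle et~al.(2008)]{bauerle}
B\"auerle, N., Blatter, A., and M\"uller, A. (2008). Dependence properties and comparison results for L\'evy processes. \emph{Mathematical Methods of Operations Research}, 67:161--186.

\bibitem[Brown and Resnick(1977)]{brown}
Brown, B.~M. and Resnick, S.~I. (1977). Extreme values of independent stochastic processes. \emph{Journal of Applied Probability}, 14:732--739.

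\bibitem[Corradini and Strokorb(2024)]{corradini}
Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate extremes. \emph{Extremes}, 27. arXiv:2209.02039.

\bibitem[de~Haan(1984)]{dehaan}
de~Haan, L. (1984). A spectral representation for max-stable processes. \emph{The Annals of Probability}, 12:1194--1204.

\bibitem[De~Vecchi et~al.(2026)]{devecchi}
De~Vecchi, C., Nendel, M., and Vanduffel, S. (2026). Hidden dependence and aggregate tail risk. arXiv:2606.30193.

\bibitem[Dombry et~al.(2016)]{dombry}
Dombry, C., Engelke, S., and Oesting, M. (2016). Exact simulation of max-stable processes. \emph{Biometrika}, 103:303--317.

\bibitem[F\"ollmer and Schied(2016)]{follmer}
F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance}, 4th edition. De Gruyter.

\bibitem[Harris(1960)]{harris}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20.

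\bibitem[Houdr\'e et~al.(1998)]{houdre}
Houdr\'e, C., P\'erez-Abreu, V., and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{Journal of Fourier Analysis and Applications}, 4:651--668.

\bibitem[H\"usler and Reiss(1989)]{husler}
H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statistics \& Probability Letters}, 7:283--286.

\bibitem[Kabluchko et~al.(2009)]{kabluchko}
Kabluchko, Z., Schlather, M., and de~Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{The Annals of Probability}, 37:2042--2065.

\bibitem[Koch(2017)]{koch2017}
Koch, E. (2017). Spatial risk measures and applications to max-stable processes. \emph{Extremes}, 20:635--670.

\bibitem[Koch(2019)]{koch2019}
Koch, E. (2019). Spatial risk measures and rate of spatial diversification. \emph{Risks}, 7:52.

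\bibitem[Koch(2022)]{koch2022}
Koch, E. (2022). Correlation of powers of H\"usler--Reiss vectors and Brown--Resnick fields, and application to insured wind losses. arXiv:2203.00455.

\bibitem[Koch and Robert(2022)]{kochrobert}
Koch, E. and Robert, C.~Y. (2022). Stochastic derivative estimation for max-stable random fields. \emph{European Journal of Operational Research}, 302:575--588. Numerical values are quoted from arXiv:1812.05893, version of November 2020.

\bibitem[Last and Penrose(2018)]{last}
Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Mainik and R\"uschendorf(2012)]{mainik}
Mainik, G. and R\"uschendorf, L. (2012). Ordering of multivariate risk models with respect to extreme portfolio losses. \emph{Statistics \& Risk Modeling}, 29:73--106.

\bibitem[Marshall and Olkin(1983)]{marshall}
Marshall, A.~W. and Olkin, I. (1983). Domains of attraction of multivariate extreme value distributions. \emph{The Annals of Probability}, 11:168--177.

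\bibitem[Molchanov and Schmutz(2027)]{molchanov}
Molchanov, I. and Schmutz, M. (2027). H\"usler--Reiss meet Black--Scholes. arXiv:2612.44673.

\bibitem[M\"uller and Scarsini(2001)]{mullerscarsini}
M\"uller, A. and Scarsini, M. (2001). Stochastic comparison of random vectors with a common copula. \emph{Mathematics of Operations Research}, 26:723--740.

\bibitem[M\"uller and Stoyan(2002)]{mullerstoyan}
M\"uller, A. and Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

\bibitem[Opitz(2013)]{opitz}
Opitz, T. (2013). Extremal $t$ processes: elliptical domain of attraction and a spectral representation. \emph{Journal of Multivariate Analysis}, 122:409--413.

\bibitem[Schlather(2002)]{schlather}
Schlather, M. (2002). Models for stationary max-stable random fields. \emph{Extremes}, 5:33--44.

\bibitem[Smith(1990)]{smith}
Smith, R.~L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

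\end{thebibliography}

\end{document}
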